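# Approximating the Linear Programming Bound of the Continuous Time Service Network Design Problem

Claude

*Autonomous unpublished manuscript*

Service network design models on time-expanded networks are valued for their linear programming bounds, but they grow with the number of points in time. Partially time-expanded networks reduce the size and weaken the bound. We ask whether the bound of the full model, with the standard linking inequalities, can be obtained without building that model. It can be, to any fixed accuracy. For a network with n locations, free holding, and H integer points in time, we give an iterative refinement algorithm that recovers a fraction 1 − ε of the bound in O(n log H / ε) iterations. It runs in time polynomial in the input length and 1/ε, and it relaxes no due time. For K commodities, O(n²K/ε) time points suffice however long the horizon is, and the dependence on K/ε is best possible. Exact computation is a different matter. With times encoded in binary, comparing the bound with a given number is EXPTIME-complete, although the same question for the integer program is in NP.

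*Key words:* service network design, time-expanded network, iterative refinement, approximation scheme

## 1. Introduction

A consolidation carrier saves money when shipments share a trailer, and they can do so only if they are at the same terminal at the same time. Planning models express this with a time-expanded network, which contains a copy of each terminal for each point in time. These models need no big-M constraints to synchronize shipments, and their linear programming (LP) bounds are a main reason for using them. Their drawback is size: measuring time in seconds instead of minutes barely lengthens the input, but makes the model sixty times larger.

Boland et al. (2017) solve the Continuous Time Service Network Design Problem (CTSNDP) on *partially* time-expanded networks, which keep some of the time points and underestimate travel times. Their algorithm, now called dynamic discretization discovery, solves an integer program on such a network, adds time points, and repeats. The bound they prove on the number of iterations is the size of the full model. In closing, they suggest that the early iterations might solve only LP relaxations.

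That suggestion leads to a question about what the small networks give up: **Can the LP bound of the fully time-expanded model be recovered from a partially time-expanded network of polynomial size?** A polynomial algorithm for linear programming does not settle this, because the LP has exponentially many rows and columns. Nor does rounding the times, because an error of one time unit can create or destroy a consolidation and change the bound by a constant factor.

We study the question in the model of Boland et al., in which costs and travel times do not vary over time and holding is free. We include the usual inequalities that link each commodity to the trailer carrying it. Let z* be the LP bound of the full model, and let n, K, and H be the numbers of locations, commodities, and points in time. We prove the following.

1. A refinement algorithm computes, in ⌈2n⌈log₂H⌉/ε⌉ iterations, a lower bound of at least (1 − ε)z* and a fractional solution of the full model costing at most z*/(1 − ε). It is a fully polynomial time approximation scheme for the LP (Theorem 1).
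2. A partially time-expanded network with O(n²K/ε) nodes retains a fraction 1 − ε of z*, and it can be constructed in time polynomial in the input length and 1/ε (Theorem 2). On three locations, Ω(K/ε) nodes may be needed (Theorem 3).
3. The error cannot be removed. With times encoded in binary, deciding whether z* is at most a given number is EXPTIME-complete (Theorem 4).

The algorithm makes no attempt to correct travel times. It halves every time interval into which some commodity sends a noticeable amount of flow. None of the relaxed solutions need be feasible in continuous time, but their *average* nearly is. As a by-product, when the commodities have given paths of at most h arcs, we find dispatch times whose cost is within a factor (h + 1)/(1 − ε) of the best for those paths.

Section 2 reviews earlier work, and Section 3 defines the bound. Section 4 presents the algorithm. Section 5 studies how many time points are needed, and Section 6 treats exact computation. Section 7 lists open questions.

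## 2. Literature review

The closest work is that of Boland et al. (2017), whose networks we use, and of Hewitt (2019), whose two-phase algorithm refines the network with LP solutions before turning to integer programs. Marshall et al. (2021) and Shu et al. (2025) develop refinements that eliminate infeasible patterns of consolidations. Van Dyk and Koenemann (2023) let the discretization depend on the arc, and Helber et al. (2026) seek the smallest discretization that removes the conflicts observed so far. Iterative aggregation and disaggregation is also applied to other large flow formulations (Clautiaux et al. 2017, Yarkony et al. 2026). We know of no published refinement rule for CTSNDP that provably approaches the bound of the full model in polynomially many iterations.

For flows over time, Fleischer and Skutella (2007) obtain approximation schemes from condensed time-expanded networks by stretching the horizon by a factor 1 + ε. Here all times are kept exact, and only the cost is approximated. Exact computation is NP-hard for multicommodity flows over time (Hall et al. 2007) and PP-hard for flows over time with a cost bound (Kamiyama 2026). Those problems limit the flow on an arc, whereas capacities play no role in our hardness result.

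Several of our tools are borrowed. Cuts over time go back to Anderson et al. (1982). Averaging infeasible iterates is familiar from fractional packing and covering (Plotkin et al. 1995), and our count of bad iterations resembles the halving argument of Littlestone (1988). Section 4.3 uses threshold rounding as in Hochbaum (1982). Section 5.1 uses the rounded shortest path recursion of Hassin (1992) and the idea of storing a monotone function by its approximate breakpoints (Halman et al. 2009). Section 6 starts from the countdown games of Jurdziński et al. (2008), as Haase and Kiefer (2015) do for Markov decision processes. It stores bits as deviations from a linear function, a device also used by Fearnley et al. (2020).

## 3. Problem description

Let $\mathcal D=(\mathcal N,\mathcal A)$ be the *flat* network, with $n=|\mathcal N|$. Arc $a$ has a positive integer travel time $tt_a$, and a positive rational unit flow cost $c_a$, trailer cost $f_a$, and trailer capacity $u_a$. Each of $K$ commodities has an origin $o_k$, a destination $d_k\ne o_k$, a rational quantity $q_k>0$, and integer available and due times $0\le e_k\le l_k$. We assume that each commodity can be delivered on time. All numbers are encoded in binary, and $H=1+\max_k l_k$.

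A *discretization* $\mathcal T$ gives each location $i$ a set $\mathcal T_i\subseteq\{0,\dots,H-1\}$ such that $0\in\mathcal T_i$, $e_k\in\mathcal T_{o_k}$, and $l_k\in\mathcal T_{d_k}$ for all $i$ and $k$. The *initial* discretization has only these points. Let
$$\rho_i(t)=\max\{s\in\mathcal T_i: s\le t\}.$$

The partially time-expanded network $\mathcal D_{\mathcal T}$ has a node $(i,t)$ for each $t\in\mathcal T_i$. The *interval* of this node is the set of $s\in\{0,\dots,H-1\}$ with $\rho_i(s)=t$. Holding arcs join consecutive nodes of a location. For each $a=(i,j)$ and $t\in\mathcal T_i$ with $t+tt_a<H$, there is an arc from $(i,t)$ to $(j,\rho_j(t+tt_a))$, which we call the *dispatch* $(a,t)$.

These are the networks of Boland et al. (2017) with the early-arrival and longest-feasible-arc properties. Omitting dispatches that arrive after the last due time amounts to giving every location the time point $H$, from which no commodity can be delivered.

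The *full network* has $\mathcal T_i=\{0,\dots,H-1\}$ for every $i$. Note that a dispatch $(a,t)$ of any $\mathcal D_{\mathcal T}$ also names a dispatch of the full network, where it has its true travel time.

The linear program LP($\mathcal T$) has nonnegative flow variables $x$ and trailer variables $y$:
$$z(\mathcal T)=\min\ \sum_{(a,t)}\Big(f_ay_{at}+\sum_k c_aq_kx^k_{at}\Big)$$
subject to
$$x^k\text{ is a unit flow from }(o_k,e_k)\text{ to }(d_k,l_k)\text{ in }\mathcal D_{\mathcal T}\qquad\forall k,\tag{1}$$
$$\sum_k q_kx^k_{at}\le u_ay_{at}\qquad\forall (a,t),\tag{2}$$
$$x^k_{at}\le y_{at}\qquad\forall (a,t),\ \forall k.\tag{3}$$

On the full network we call this the *full LP* and denote its value by $z^*$. Requiring integrality there gives CTSNDP.

The linking inequalities (3) are redundant for integer solutions and are standard in network design (Crainic et al. 2001). Without them, the LP separates into one path problem per commodity and says nothing about consolidation.

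A dispatch in $\mathcal D_{\mathcal T}$ may lead backward in time, so a relaxed solution may benefit from very long routes. We therefore also consider the inequalities
$$\sum_{(a,t)}x^k_{at}\le n-1\qquad\forall k.\tag{4}$$
Let LP⁺($\mathcal T$) be LP($\mathcal T$) with (4) added, and let $z^+(\mathcal T)$ be its value.

Call a path *simple* if it never returns to a location it has left. A simple path has at most $n-1$ dispatches. The next lemma adapts the relaxation theorem of Boland et al. (2017) to fractional solutions.

**Lemma 1.**

(a) *Every path in the full network can be replaced by a simple path that has the same ends and uses a subset of its dispatches.*

(b) *Given a simple path from $(o_k,e_k)$ to $(d_k,l_k)$ in the full network, replace each dispatch $((i,j),t)$ by $((i,j),\rho_i(t))$. Holding arcs complete these dispatches to a path in $\mathcal D_{\mathcal T}$ with the same ends.*

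(c) $z(\mathcal T)\le z^+(\mathcal T)\le z^*$.

*Proof.* For (a), replace each excursion from a location back to itself by holding.

For (b), suppose that the path leaves $i$ at time $t$ on $a=(i,j)$ and leaves $j$ at time $t'\ge t+tt_a$. Then $\rho_j(\rho_i(t)+tt_a)\le\rho_j(t')$, so the new dispatches connect. The first leaves no earlier than $e_k$ because $e_k\in\mathcal T_{o_k}$, and the last ends no later than $l_k$.

For (c), decompose the flows of an optimal solution $(x,y)$ of the full LP into paths, and apply (a) and (b). The new flows satisfy (1) and (4). On dispatch $(a,s)$ with $a=(i,j)$, commodity $k$ now has flow at most $\sum_{t:\rho_i(t)=s}x^k_{at}$. Installing $\sum_{t:\rho_i(t)=s}y_{at}$ trailers there satisfies (2) and (3) at no greater cost. Q.E.D.

## 4. An algorithm for approximating the bound

Fix a rational $\varepsilon\in(0,1)$, and put
$$\delta=\frac{\varepsilon}{2n},\qquad J=\left\lceil\frac{2n\lceil\log_2H\rceil}{\varepsilon}\right\rceil .$$
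Given a solution of LP⁺($\mathcal T$), call a node *busy* if some commodity sends more than $\delta$ units of flow into it on dispatches. Flow on holding arcs is not counted.

**Algorithm 1** BISECT-AND-AVERAGE

1. Let $\mathcal T$ be the initial discretization.
2. For $r=1,\dots,J$:
   - Compute an optimal basic solution $(x^r,y^r)$ of LP⁺($\mathcal T$), with value $z_r$.
   - For every busy node $(j,t)$ whose interval has $w\ge2$ points, add $t+\lceil w/2\rceil$ to $\mathcal T_j$.
3. Let $\underline z=\max_r z_r$. Let $(\bar x,\bar y)$ be the average of the $J$ solutions on the dispatches, counting an absent dispatch as zero.
4. Return $\underline z$ and the solution obtained from $(\bar x,\bar y)$ in Section 4.2.

**Theorem 1.** *Algorithm 1 returns a number $\underline z$ and a feasible solution of the full LP of cost at most $\underline z/(1-\varepsilon)$, and*
$$(1-\varepsilon)z^*\le\underline z\le z^* .$$
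*Each of its $J$ iterations adds at most $2n^2K/\varepsilon$ nodes. Its running time is polynomial in the input length and $1/\varepsilon$.*

The solution is given by its nonzero dispatch variables. We prove the theorem in the next two subsections.

### 4.1. Refining by bisection

A *cut* for commodity $k$ is a vector $\alpha\in\{0,\dots,H\}^{\mathcal N}$ with $\alpha_{o_k}\le e_k$ and $\alpha_{d_k}>l_k$. The set $S_\alpha=\{(i,t):t\ge\alpha_i\}$ then contains $(o_k,e_k)$ and not $(d_k,l_k)$, and no holding arc leaves it. We say that dispatch $(a,t)$, with $a=(i,j)$, *crosses* $\alpha$ if
$$\alpha_i\le t\quad\text{and}\quad t+tt_a<\alpha_j,$$
that is, if it leaves $S_\alpha$ in the full network.

There may be exponentially many cuts, but each is described by only $n$ times. The algorithm can be viewed as a simultaneous binary search for all of these times.

**Lemma 2.** *For every commodity $k$ and every cut $\alpha$ for $k$,*
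$$\sum_{(a,t)\text{ crossing }\alpha}\bar x^k_{at}\ge1-\varepsilon .$$

*Proof.* Call an iteration *bad* if, for some location $j$, it splits the interval at $j$ that contains $\alpha_j$. A split leaves intervals of at most $\lceil w/2\rceil$ points, so this happens at most $\lceil\log_2H\rceil$ times for each $j$. Hence at most $n\lceil\log_2H\rceil\le\varepsilon J/2$ iterations are bad.

Consider an iteration that is not bad, with network $\mathcal D_{\mathcal T}$. By (1), at least one unit of commodity $k$ leaves $S_\alpha$ on dispatches of $\mathcal D_{\mathcal T}$. Suppose that such a dispatch $(a,t)$, with $a=(i,j)$, does not cross $\alpha$. Then
$$\rho_j(t+tt_a)<\alpha_j\le t+tt_a .$$
Its head is therefore the node at $j$ whose interval contains $\alpha_j$, and that interval has at least two points. Since the interval is not split, the node is not busy.

There is at most one such node per location, so these dispatches together carry at most $n\delta=\varepsilon/2$ units of commodity $k$. At least $1-\varepsilon/2$ units thus cross $\alpha$ in this iteration. Averaging over all iterations gives at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. Q.E.D.

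### 4.2. Converting the average to a continuous time solution

Fix a commodity $k$. In the full network, give dispatch $(a,t)$ capacity $\bar x^k_{at}/(1-\varepsilon)$, and give the holding arcs infinite capacity. A set of nodes that contains $(o_k,e_k)$, excludes $(d_k,l_k)$, and has finite outgoing capacity is closed under holding. It is therefore $S_\alpha$ for some cut $\alpha$.

By Lemma 2 and the max-flow min-cut theorem, there is a unit flow $\hat x^k$ within these capacities. The algorithm returns these flows together with $\hat y=\bar y/(1-\varepsilon)$.

*Proof of Theorem 1.* Constraints (2) and (3) are preserved by averaging, by scaling, and by decreasing $x$. Hence $(\hat x,\hat y)$ is feasible for the full LP, and its cost is at most
$$\frac1{1-\varepsilon}\cdot\frac1J\sum_r z_r\le\frac{\underline z}{1-\varepsilon}.$$
This gives $(1-\varepsilon)z^*\le\underline z$, and Lemma 1 gives $\underline z\le z^*$.

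By (4), one commodity makes at most $n/\delta=2n^2/\varepsilon$ nodes busy, which bounds the growth per iteration. All the linear programs, and hence their basic solutions, have size polynomial in the input length and $1/\varepsilon$.

Only polynomially many dispatches have positive capacity in the conversion. Each flow $\hat x^k$ can therefore be computed on the network formed by their end nodes, the nodes $(o_k,e_k)$ and $(d_k,l_k)$, and holding arcs between consecutive ones. Q.E.D.

**Observation 1.** Lemma 2 uses only the feasibility of the iterates. Suppose that Step 2 solves the integer version of LP⁺($\mathcal T$) instead. Each $z_r$ is a lower bound for CTSNDP, since the construction in Lemma 1 preserves integrality. The largest is again at least $(1-\varepsilon)z^*$, with the same bounds on the number of iterations and the size of the networks.

### 4.3. Choosing dispatch times for given paths

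Boland et al. (2017) obtain feasible solutions by keeping the flat paths of a relaxed solution and choosing new dispatch times. Theorem 1 gives a way to do this with a guarantee.

**Corollary 1.** *Suppose that each commodity $k$ must follow a given simple, time-feasible flat path $P_k$ with at most $h$ arcs. In time polynomial in the input length and $1/\varepsilon$, one can find an integer solution whose cost is at most $(h+1)/(1-\varepsilon)$ times the minimum for these paths.*

*Proof.* Restrict commodity $k$ to dispatches on $P_k$. Lemma 1 and Theorem 1 remain valid, because their proofs never move a commodity to a new flat arc. Let $(\hat x,\hat y)$ be the solution returned, and put $Y_a(t)=\sum_{s\le t}\hat y_{as}$. *Open* dispatch $(a,t)$ if $\lfloor hY_a(t)\rfloor>\lfloor hY_a(t-1)\rfloor$. At most $h\sum_t\hat y_{at}$ dispatches are opened on $a$.

Any cut for $k$ is crossed by at least one unit of $\hat x^k$, and hence by at least $1/h$ units on some $a\in P_k$. The crossing dispatches of $a$ have consecutive times, and by (3) their $\hat y$-values sum to at least $1/h$. So one of them is open. As this holds for every cut, commodity $k$ can travel along $P_k$ on open dispatches and arrive on time.

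Route all commodities in this way. A dispatch with load $Q$ needs at most $1+Q/u_a$ trailers, and by (2) the total load on $a$ is at most $u_a\sum_t\hat y_{at}$. Thus at most $(h+1)\sum_t\hat y_{at}$ trailers are used on $a$. The flow costs are unchanged. Q.E.D.

## 5. The number of time points needed

Our bound on the size of the networks in Algorithm 1 grows with $\log H$. We now remove this dependence, and then show that the remaining dependence on $K$ and $\varepsilon$ cannot be improved.

### 5.1. A network whose size does not depend on the horizon

**Theorem 2.** *For every rational $\varepsilon\in(0,1)$, one can construct, in time polynomial in the input length and $1/\varepsilon$, a discretization $\mathcal T'$ with $z(\mathcal T')\ge(1-\varepsilon)z^*$ that adds at most $2nK/\varepsilon$ time points per location to the initial discretization.*

Note that this bound does not use (4).

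*Proof.* Run Algorithm 1 with accuracy $\varepsilon/2$. Let $\mathcal T$ be a discretization at which $\underline z$ is attained, and put $U=\underline z/(1-\varepsilon/2)\ge z^*$. Let $\beta_{at}\ge0$ and $\gamma^k_{at}\ge0$ be optimal multipliers of (2) and (3) in LP⁺($\mathcal T$). Give holding arcs length zero, and give dispatches the lengths
$$\lambda^k_{at}=q_k(c_a+\beta_{at})+\gamma^k_{at}.$$
By LP duality, $u_a\beta_{at}+\sum_k\gamma^k_{at}\le f_a$ and
$$\underline z=\sum_k\min\Big\{\sum_{(a,t)}\lambda^k_{at}x^k_{at}: x^k\ge0\text{ satisfies (1) and (4) in }\mathcal D_{\mathcal T}\Big\}.\tag{5}$$

Extend $\beta$, $\gamma$, and $\lambda$ to the full network by giving $((i,j),t)$ the values of $((i,j),\rho_i(t))$. The inequality $u_a\beta_{at}+\sum_k\gamma^k_{at}\le f_a$ then holds at every time. Consequently, for *every* discretization, each solution of (1)–(3) satisfies
$$\text{cost}(x,y)\ge\sum_k\sum_{(a,t)}\lambda^k_{at}x^k_{at}.\tag{6}$$
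Let $D_k$ be the $\lambda^k$-distance from $(o_k,e_k)$ to $(d_k,l_k)$ in the full network. Lemma 1(a), Lemma 1(b), and (5) give $\sum_kD_k\ge\underline z$. Applying (6) to the full LP gives $\sum_kD_k\le z^*\le U$.

Let $\eta=\varepsilon U/(2nK)$, and round each length down to a multiple of $\eta$. Shortest paths can be taken simple, so the rounded distance $D'_k$ satisfies $D_k-n\eta\le D'_k\le D_k$. Let $\pi^k(i,t)$ be the minimum of $D'_k$ and the rounded distance from $(o_k,e_k)$ to $(i,t)$ in the full network. It is nonincreasing in $t$, and its values are multiples of $\eta$ in $[0,D'_k]$.

Form $\mathcal T'_i$ by adding to the initial points every $t\ge1$ with $\pi^k(i,t)<\pi^k(i,t-1)$ for some $k$. This adds at most $\sum_kD'_k/\eta\le2nK/\varepsilon$ points.

Each $\pi^k$ is constant on every interval of $\mathcal T'$. Moving the head of a dispatch to the start of its interval therefore leaves its $\pi^k$-value unchanged. So in $\mathcal D_{\mathcal T'}$, as in the full network, $\pi^k$ increases by at most $\lambda^k_{at}$ along dispatch $(a,t)$ and does not increase along a holding arc. Every unit flow for $k$ thus has length at least $\pi^k(d_k,l_k)-\pi^k(o_k,e_k)=D'_k$. By (6),
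$$z(\mathcal T')\ge\sum_kD'_k\ge\underline z-nK\eta=(1-\varepsilon)U\ge(1-\varepsilon)z^* .$$

It remains to compute the points. Fix $k$. For integers $0\le p\le n-1$ and $0\le g\le U/\eta$, let $\theta_p(i,g)$ be the earliest time at which $i$ can be reached from $(o_k,e_k)$ with at most $p$ dispatches and rounded length at most $g\eta$. The lengths of the dispatches on an arc $(i,j)$ are constant on each interval of $\mathcal T_i$. To extend a label $\theta_p(i,g)$ along that arc, it therefore suffices to try departure at $\theta_p(i,g)$ and at each later point of $\mathcal T_i$. This recursion has polynomially many states and transitions, and the labels $\theta_{n-1}$ determine $D'_k$ and $\pi^k$. Q.E.D.

### 5.2. A lower bound

The next example uses a cycle of consolidations, a type of conflict also treated by Marshall et al. (2021).

**Theorem 3.** *Let $0<\varepsilon\le1/12$, and let $K$ be a positive multiple of 3. There is an instance with three locations and $K$ commodities in which every discretization with $z^+(\mathcal T)\ge(1-\varepsilon)z^*$ has more than $K/(36\varepsilon)$ nodes.*

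*Proof.* Take the directed cycle on $\mathbb Z_3$, with $tt=c=f=1$ and $u=3$. Put $g=\lfloor1/(6\varepsilon)\rfloor\ge2$. A *block* consists of three unit commodities, one from each $i$ to $i+2$, all available at a time $e$ and due at $e+g$. Take $K/3$ blocks with disjoint time windows. Then $z^*=(K/3)\zeta$, where $\zeta$ is the value of the full LP for one block.

To bound $\zeta$, take $e=0$. By Lemma 1(a), we may assume that each commodity uses each of its two arcs once, so the flow cost is 6. On arc $a$, let $\mu_a(t)$ be the flow of the commodity that uses $a$ first, and $\nu_a(t)$ the flow of the one that uses it second. Both are probability distributions on $\{0,\dots,g-1\}$. A commodity's second dispatch is at least one time unit after its first, so
$$3\le\sum_{a,t}t\,(\nu_a(t)-\mu_a(t))\le(g-1)\sum_{a,t}(\nu_a(t)-\mu_a(t))^+ .$$
By (3), $y_{at}\ge\mu_a(t)+(\nu_a(t)-\mu_a(t))^+$. Hence $\zeta\ge9+3/(g-1)$.

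Now fix $\mathcal T$. Call a block *incomplete* if some integer $s\in[e,e+g]$ is a time point at no location. In that case let $t_i=\rho_i(s)$, so that $e\le t_i\le s-1$. The dispatch from $(i,t_i)$ ends at time $\rho_{i+1}(t_i+1)\le t_{i+1}$. These three dispatches can carry all three commodities of the block, at cost 9. Any other block can be served at cost at most $\zeta$ by the construction in Lemma 1. The sum of these solutions is feasible for LP⁺($\mathcal T$).

If at least half of the blocks are incomplete, then
$$\frac{z^+(\mathcal T)}{z^*}\le\frac12+\frac9{2\zeta}\le1-\frac1{6g-4}<1-\varepsilon .$$
So more than $K/6$ blocks are not incomplete, and each of them contributes at least $g+1>1/(6\varepsilon)$ nodes. Q.E.D.

## 6. Computing the bound exactly

Theorem 3 limits what partially time-expanded networks can do. It leaves open whether some other polynomial method could compute $z^*$ exactly. We show that none can.

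**Theorem 4.** *Given an instance with times encoded in binary and an integer $Z$, deciding whether $z^*\le Z$ is EXPTIME-complete. This holds even if the flat network is acyclic, constraints (2) are redundant, and all commodities have quantity 1 and the same available and due times.*

By the time hierarchy theorem, this excludes a polynomial algorithm without any unproved assumption. The corresponding question for the integer program is in NP, since by Lemma 1(a) it suffices to list at most $n-1$ dispatches per commodity.

The problem in Theorem 4 is in EXPTIME because the full LP can be written out and solved. We prove hardness through an intermediate problem.

**Definition 1.** A *timetable system* has services $1,\dots,p$. Service $a$ has an integer volume $m_a\ge1$ and an integer closing time $\omega_a\ge0$. A *solution* gives each service a nondecreasing function $Y_a:\mathbb Z\to\mathbb R$, with $Y_a(t)=0$ for $t<0$ and $Y_a(t)=m_a$ for $t\ge\omega_a$. These functions must satisfy a list of *rules*
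$$\sum_{b\in R}Y_b(t-s_b)\le\sum_{a\in L}Y_a(t-s_a)\qquad\forall t\in\mathbb Z.\tag{7}$$
Each rule has its own nonempty sets $L$ and $R$, with $\max L<\min R$, and its own nonnegative integer shifts. No pair $(a,b)$ may belong to $L\times R$ for two different rules.

### 6.1. From countdown games to timetable systems

A *countdown game* has a finite set of states and a set of transitions $(v,d,v')$, where $d$ is a positive integer encoded in binary. Let $N(v,d)$ be the set of states $v'$ such that $(v,d,v')$ is a transition. A position $(v,t)$ is *winning* if $t=0$, or if there is a $d\le t$ such that $N(v,d)\neq\emptyset$ and $(v',t-d)$ is winning for every $v'\in N(v,d)$. Deciding whether a given position $(v_0,C)$, with $C$ in binary, is winning is EXPTIME-complete (Jurdziński et al. 2008). So is the complementary problem.

**Lemma 3.** *One can construct in polynomial time a timetable system that has a solution if and only if $(v_0,C)$ is not winning.*

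*Proof.* Let $B=2^m$ be the least power of two exceeding $C$. Introduce two *literals* $v$ and $\bar v$ per state, and consider the conditions
$$\xi_v(t)+\xi_{\bar v}(t)\le1\qquad(0\le t<B),\tag{8}$$
$$\xi_v(0)\ge1,\qquad \xi_v(t)+\sum_{w\in N(v,d)}\xi_{\bar w}(t-d)\ge1\quad(d\le t<B),\qquad \xi_{\bar v_0}(C)\ge1,\tag{9}$$
for all states $v$ and all $d<B$ with $N(v,d)\ne\emptyset$.

In any real solution, induction on $t$ shows that each winning position $(v,t)$ with $t<B$ has $\xi_v(t)\ge1$, and so $\xi_{\bar v}(t)\le0$. Thus $(v_0,C)$ is not winning. Conversely, if $(v_0,C)$ is not winning, we obtain a 0/1 solution by letting $\xi_v$ indicate the winning positions and setting $\xi_{\bar v}=1-\xi_v$.

Let $G_j(t)=\min\{\max\{t+1,0\},2^j\}$. For each literal $w$, create a service with volume $B$ and closing time $B$, and identify
$$\xi_w(t)=Y_w(t)-G_m(t-1).$$
Any 0/1 function $\xi_w$ on $\{0,\dots,B-1\}$, extended by zero, gives a nondecreasing $Y_w$ with the required boundary values. We express (8) as
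$$Y_v(t)+Y_{\bar v}(t)\le G_m(t)+G_m(t-1)\qquad\forall t.\tag{10}$$
Each condition in (9) has the form $\sum_{w\in V}\xi_w(t-d_w)\ge1$ for $t_1\le t\le t_2$, where $V$ is a set of literals. We express it as
$$\sum_{w\in V}G_m(t-d_w-1)+G_0(t-t_1)\le\sum_{w\in V}Y_w(t-d_w)+G_0(t-t_2-1)\qquad\forall t.\tag{11}$$
Within the stated ranges of $t$, these are exactly (8) and (9). Outside those ranges they read $\xi_v(t)+\xi_{\bar v}(t)\le0$ and $\sum_w\xi_w(t-d_w)\ge0$, and the extended 0/1 solution satisfies both.

It remains to replace the known functions $G_j$ by services. For each occurrence of a $G_j$ in (10) or (11), create a fresh group of services $a_i,a'_i$ for $0\le i\le j$, with volume $2^i$ and closing time $2^i-1$. Substitute $Y_{a_j}$ for that occurrence.

If the occurrence is on a right-hand side, add the rules
$$Y_b(t)\le Y_{a_i}(t)+Y_{a'_i}(t-2^i),\qquad b\in\{a_{i+1},a'_{i+1}\},\quad 0\le i<j,$$
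and number the group before all literals, in increasing order of $i$. If it is on a left-hand side, add the reverse inequalities, and number the group after all literals, in decreasing order of $i$.

Necessarily $Y_{a_0}=Y_{a'_0}=G_0$, and we have $G_{i+1}(t)=G_i(t)+G_i(t-2^i)$. Hence $Y_{a_j}\le G_j$ in the first case and $Y_{a_j}\ge G_j$ in the second, and equality is feasible in both. The substitution therefore preserves solvability.

Finally, we check the condition on pairs in Definition 1. Within a group, a pair determines its rule. In a rule derived from (10) or (11), each pair contains a service created for that rule, and its two members are not in the same group. So no pair occurs twice. Q.E.D.

### 6.2. From timetable systems to service network design

**Lemma 4.** *From a timetable system one can construct in polynomial time an instance of the form described in Theorem 4 and an integer $Z$ such that $z^*\le Z$ if and only if the system has a solution.*

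*Proof.* Let $M=2^\kappa$ be the least power of two exceeding $\sum_am_a$. Let $W$ be 3 plus the maximum of all shifts and closing times. Every commodity has quantity 1, available time 0, due time $l=W(p+1)$, and its own origin and destination nodes. All capacities equal the number of commodities, so (3) implies (2).

Create node-disjoint arcs, called *lanes*, with $tt=c=1$. There is a lane $a$ for each service $a$, and there are lanes $g_{jr}$ for $1\le j\le\kappa$ and $r=1,2,3$. For an integer $0<m<M$, let $\Gamma(m)$ be the set of lanes $g_{j1}$ whose values $2^{-j}$ form the binary expansion of $1-m/M$. Let $\mathcal Q$ consist of the sets
$$\{g_{11},\dots,g_{j-1,1},\,g_{jr},g_{jr'}\}\quad(1\le j\le\kappa,\ r<r')\qquad\text{and}\qquad\{a\}\cup\Gamma(m_a)\quad(1\le a\le p).$$
The trailer cost of a lane is the number of sets in $\mathcal Q$ that contain it.

Every other arc is *owned* by the commodity for which it is created, and has $tt=c=f=1$ unless stated otherwise. An *entry* goes from the owner's origin to the tail of a lane. An *exit* goes from the head of a lane to the owner's destination. A *transfer* goes from the head of one lane to the tail of another. There are two kinds of commodities.

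- Each $Q\in\mathcal Q$ has a commodity with an entry and an exit for every lane in $Q$. For a service lane $a$, the entry takes time $Wa$ and the exit takes time $l-Wa-\omega_a-1$. The commodity can thus be dispatched on $a$ exactly at the times $Wa,\dots,Wa+\omega_a$.
- Each rule has a commodity with entries to the lanes in $L$ and exits from the lanes in $R$. For every $(a,b)\in L\times R$, it has a transfer from $a$ to $b$ that takes time $W(b-a)+s_a-s_b-1$. It also has an entry with $c=4$ and an exit for every lane in $\Gamma(m(R))$, where $m(R)=\sum_{b\in R}m_b$.

All travel times are positive, and the network is acyclic and has no parallel arcs. Every commodity can arrive on time through some lane $g_{jr}$. A dispatch on $a$ at time $Wa+\sigma$ connects, by the transfer from $a$ to $b$, to a dispatch on $b$ at time $Wb+\sigma'$ exactly when
$$\sigma+s_a\le\sigma'+s_b.\tag{12}$$
Let $Z$ be $6|\mathcal Q|$ plus 8 times the number of rules.

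*Every feasible solution costs at least $Z$.* For commodity $k$, let the *length* of an arc be $c+1$ if $k$ owns it and $c$ otherwise. Write $y(a)=\sum_ty_{at}$. Applying (3) to the owner of each owned arc gives
$$\text{cost}(x,y)\ge\sum_{Q\in\mathcal Q}\sum_{a\in Q}y(a)+\sum_k\text{length}(x^k).\tag{13}$$

A set $Q$ contains at most one service lane, and transfers lead only from service lanes to higher-numbered service lanes. So every route for the commodity of $Q$ uses a single lane of $Q$ and has length 5. By (3), this also gives $\sum_{a\in Q}y(a)\ge1$.

For the commodity of a rule, a route through $\Gamma(m(R))$ has length $5+1+2=8$. Every other route needs a transfer, since $L\cap R=\emptyset$. A route with one transfer goes from $L$ to $R$ on a transfer that the commodity owns, and has length $2+1+2+1+2=8$. A route with more transfers uses an entry, an exit, at least three lanes, and at least two transfers, so its length is at least 9. Thus the right-hand side of (13) is at least $Z$.

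*A solution of cost $Z$ solves the system.* Such a solution has $\sum_{a\in Q}y(a)=1$ for all $Q$, and the commodities of the rules use only routes of length 8. By induction on $j$, any two of $y(g_{j1}),y(g_{j2}),y(g_{j3})$ sum to $2^{1-j}$, so each equals $2^{-j}$. It follows that $y(a)=m_a/M$ for each service $a$.

The commodity of $\{a\}\cup\Gamma(m_a)$ must then satisfy (3) with equality on every dispatch of $a$. So $y_{at}=0$ outside $[Wa,Wa+\omega_a]$, and the functions
$$Y_a(t)=M\sum_{t'\le Wa+t}y_{at'}$$
are nondecreasing and have the required boundary values.

Consider the commodity of a rule. At most $1-m(R)/M$ units of it pass through $\Gamma(m(R))$. The rest passes through one lane of $L$ and then one lane of $R$, so it satisfies (3) with equality on every dispatch of $R$. Its flow on the dispatches of $R$ with $\sigma'+s_b\le t$ is therefore $\sum_{b\in R}Y_b(t-s_b)/M$. By (12), this flow came from dispatches of $L$ with $\sigma+s_a\le t$, which can carry at most $\sum_{a\in L}Y_a(t-s_a)/M$. This is (7).

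*A solution of the system gives cost $Z$.* Set $y_{a,Wa+\sigma}=(Y_a(\sigma)-Y_a(\sigma-1))/M$, and dispatch $2^{-j}$ trailers on each $g_{jr}$ at time 1. Let the commodity of $Q$ have flow equal to $y$ on all lanes of $Q$. Let the commodity of a rule have flow equal to $y$ on the lanes of $\Gamma(m(R))$ and of $R$. In both cases the total is one unit.

To feed the dispatches of $R$, take them in nondecreasing order of $\sigma'+s_b$. Supply each from the capacity that this commodity has not yet used on dispatches of $L$ satisfying (12). By (7), enough always remains. The entries and exits can be traversed in time, because $Wa\ge1$ and $Wp+\omega_b+2\le l$.

On each owned arc, set $y$ equal to the owner's flow. This solution is feasible, and every estimate used to bound the cost from below is tight. Its cost is $Z$. Q.E.D.

Lemmas 3 and 4 prove Theorem 4.

## 7. Conclusions and Future Work

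For CTSNDP, almost all of the LP bound of the fully time-expanded model is available without its size. A fraction 1 − ε of the bound is attained on a partially time-expanded network whose size does not depend on the horizon, and such a network can be found in time polynomial in the input length and 1/ε. The exact bound cannot be computed in polynomial time.

Apart from Corollary 1, our approximation guarantees are relative to the LP bound and not to the integer optimum. They are also worst-case results, and we have not tested the algorithm computationally. A natural experiment is to start an exact refinement algorithm from the network of Theorem 2.

Three theoretical questions remain. Theorems 2 and 3 match for a fixed number of locations, but leave the dependence on $n$ open. We do not know whether the factor $\log H$ in the number of iterations can be avoided. Finally, our cuts have their simple form because holding is free and unlimited, so holding costs and storage limits will require a different analysis.
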